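# How Much Can a Fixed Score Lose? Worst-Case Coverage Gaps Beyond Hard Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Zhi (2026) show that on $r$ equal, orthogonal modes with many copies each, the top $k$ points of a symmetric score leave a fraction $(1-1/r)^k$ of the second moment uncovered, although $r$ well-chosen points leave none. We ask how far other geometries can raise this lower bound. The risk is their projection risk, with the pool's own second moment as target, normalized to trace one. The gap is the expected risk of the best score at budget $k$ minus the risk of the best $r$-subset. All limits take $r\to\infty$ first, with $k/r\to\alpha$.

*For non-coordinated scores*, which are conditionally independent and treat exact duplicates alike, **the bound $e^{-\alpha}$ can be raised by a factor of $e$ and no more**. Every pool has gap at most $e^{1-k/r}$, and explicit pools attain $(1-o(1))e^{1-\alpha}$ as $\alpha\to\infty$.

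*For symmetric scores*, which include Shapley values and leverage, **the exponential law fails**. The worst gap is $1/(\alpha+2\sqrt\alpha+O(\log\alpha))$ for large $\alpha$. At $k=r$ it lies between $0.3758$ and $0.3867$, strictly above $1/e$. Among pools whose $(r+1)$-st eigenvalue tends to zero, we determine it to within $1/r$ at every budget.

*What remains open* is the exact constant over all pools at intermediate budgets, including $k=r$.

## 1 Introduction

A per-point score cannot react to what has already been selected. Bai and Zhi (2026) compute what this costs when the pool consists of $r$ orthogonal vectors, each copied many times. Selection is then coupon collecting, and the uncovered fraction tends to $e^{-\alpha}$. They extend the lower bound to small within-mode noise and leave the constants for general geometry open.

Is coupon collecting the worst that can happen? The answer depends on the class of scores. Their paper treats two classes, symmetric and non-coordinated, and the best score in either pays the same price on hard modes. We show that over all geometries the two prices are exponentially far apart.

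| scores ($r\to\infty$) | hard modes | worst pool, $k=r$ | worst pool, large $\alpha$ |
|---|---|---|---|
| non-coordinated | $e^{-\alpha}$ | in $[1/e,\ 0.3867]$ | $(1-o(1))\,e^{1-\alpha}$ |
| symmetric | $e^{-\alpha}$ | in $[0.3758,\ 0.3867]$ | $1/(\alpha+2\sqrt\alpha+O(\log\alpha))$ |

The additional loss comes from complementarity. In the hard model, selecting one point can only lower the value of another. In general it can also raise that value, because nuisance components cancel in linear combinations.

**Contributions.**

- **A sharp factor of $e$ (§3.1).** The bound $e^{1-k/r}$ holds with no dependence on dimension or conditioning. A construction shows that its prefactor cannot be lowered.
- **A polynomial law for symmetric scores (§3.2).** The lower bound holds against greedy selection, in a spiked model with finite noise. The matching upper bound holds on every pool.
- **An exact formula for diffuse tails (§3.3).** When $\lambda_{r+1}\to0$, the spiked example is the worst pool up to an additive $1/r$.
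- **Limits of balance and incoherence (§3.3).** At $k=r$, symmetric scores can lose $1/4-o(1)$ even after balancing on labels that name the modes. Unbalanced symmetric scores can lose as much when the Gram coherence tends to zero.

**Roadmap.** §2 defines the gap and proves the one-step inequalities. §3 gives the results and their scope, §4 discusses earlier work, and §5 states what is open. The longer proofs are in the appendices.

## 2 Fixed weights make progress in every context

*Purpose of this section.* We define the two classes of scores. We then show that two distributions, both fixed in advance, have a large average marginal value whatever has been selected.

A **pool** is a list of vectors $\varphi_1,\dots,\varphi_N$ with $N>\max(k,r)$. Let $X$ have columns $\varphi_i/\sqrt N$, and put $\Sigma=XX^\top$ and $K=X^\top X$. We normalize $\operatorname{tr}\Sigma=1$. With $P_S$ the projector onto the span of the points in $S$, set
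$$K_S=X^\top(I-P_S)X,\qquad R(S)=\operatorname{tr}((I-P_S)\Sigma)=\operatorname{tr}K_S,\qquad \mathrm{OPT}_r=\min_{|S|\le r}R(S).$$
In this notation, the context function of Bai and Zhi is
$$g_i(S)=R(S)-R(S\cup\{i\})=\frac{(K_S^2)_{ii}}{(K_S)_{ii}},\tag{1}$$
with $0/0=0$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_N$. The tail $\tau=\sum_{i>r}\lambda_i$ satisfies $\tau\le\mathrm{OPT}_r$.

**Definition 1 (two classes of scores).** A *type* is a maximal set of points with identical vectors. A random score $v\in\mathbb R^N$ is *non-coordinated* if, given a shared random variable, its entries are independent, atomless, and identically distributed within each type. It is *symmetric* if these conditional laws are also invariant under every permutation of the points that preserves $K$. Otherwise the laws may depend arbitrarily on the pool, $k$ and $r$.

In the hard model the types are the modes. Uniform tie-breaking is included, by adding small i.i.d. noise. Leverage scores are symmetric, as are the Shapley, Banzhaf and leave-one-out values of the utility $1-R$.

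Let $S_v$ be the top-$k$ set of $v$. The **worst-case gap** is
$$\Delta(k,r)=\sup_{\text{pools}}\ \inf_v\ \big(\mathbb E R(S_v)-\mathrm{OPT}_r\big).$$
We write $\Delta_{\rm nc}$ or $\Delta_{\rm sym}$ according to the class of $v$, so $\Delta_{\rm nc}\le\Delta_{\rm sym}$.

**Lemma 1 (sampling is a score).** Let $\omega$ be a distribution on the pool that is constant on types. Non-coordinated scores can achieve expected risk at most that of $k$ i.i.d. draws from $\omega$, up to an arbitrarily small error. If $\omega$ is invariant under the permutations preserving $K$, symmetric scores can do so too.

*Proof.* After mixing in a little of the uniform distribution, we may assume $\omega_i>0$. Take $v_i=\log\omega_i-\log E_i$ with i.i.d. standard exponentials $E_i$. Then $S_v$ has the law of the first $k$ distinct values in an i.i.d. sequence from $\omega$. This set contains the first $k$ draws. ∎

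Let $Q$ be the spectral function of $K$ that equals $1$ on eigenvalues above $\lambda_r$ and $0$ on those below. Its value at $\lambda_r$ is chosen so that $\operatorname{tr}Q=r$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}((I-Q)K)=\tau$. The entries $Q_{ii}$ are the rank-$r$ leverage scores, with spectral ties shared equally.

**Lemma 2 (average marginal value).** Let $S$ be any context.

(a) If adding a set $O$ to $S$ raises the dimension of the span by at most $d$, where $d\ge1$, then
$$\sum_iK_{ii}\,g_i(S)\ge\frac{(R(S)-R(O))_+^2}{d}.$$

(b) For the leverage scores,
$$\sum_iQ_{ii}\,g_i(S)\ge\frac{(R(S)-\tau)_+^2}{R(S)}.$$

*Proof.* (a) Since $K_{ii}\ge(K_S)_{ii}$, the left side is at least $\operatorname{tr}K_S^2$ by (1). The matrix $A=K_S-K_{S\cup O}$ satisfies $0\preceq A\preceq K_S$. It has rank at most $d$ and trace at least $R(S)-R(O)$. Now use $\operatorname{tr}K_S^2\ge\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/d$.

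(b) By Cauchy–Schwarz and $Q^2\preceq Q$,
$$(QK_S)_{ii}^2\le(Q^2)_{ii}(K_S^2)_{ii}\le Q_{ii}\,g_i(S)\,(K_S)_{ii}.$$
Take square roots, sum, and apply Cauchy–Schwarz again. This gives $(\operatorname{tr}QK_S)^2\le R(S)\sum_iQ_{ii}g_i(S)$. Finally, $K_S\preceq K$ implies $\operatorname{tr}QK_S\ge R(S)-\tau$. ∎

## 3 The worst-case gap

*Purpose of this section.* For each class of scores we give a construction that exceeds the hard-mode gap, and an upper bound that limits all other constructions.

### 3.1 Non-coordinated scores and the factor $e$

**Theorem 1 (sharp exponential law).**

(a) For all $k,r\ge1$, $\ \Delta_{\rm nc}(k,r)\le e^{1-k/r}$.

(b) Fix $\alpha>0$ and an integer $m\ge2$, and put $\eta=m^{-1/2}$. As $r\to\infty$ with $k/r\to\alpha$,
$$\liminf\Delta_{\rm nc}(k,r)\ \ge\ c(\alpha,m):=\frac{1}{(1+\eta)\big(e^{\alpha-1+\eta}+\frac m4(1+\alpha+\eta)^2\big)}.$$
The pools used consist of unit vectors.

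Taking $m=\lceil(e^\alpha/\alpha^2)^{2/3}\rceil$ gives
$$c(\alpha,m)=e^{1-\alpha}\big(1-O(\alpha^{2/3}e^{-\alpha/3})\big)\qquad(\alpha\to\infty).$$
So the two bounds agree up to an exponentially small relative error.

*Proof of (a).* We may assume $k\ge r$, since otherwise the bound exceeds $1$. Let $O$ be an optimal set, padded to size $r$, and let $\theta=r/(k+1)$. Define $\omega$ as a mixture:

- with probability $\theta$, draw point $i$ with probability $K_{ii}$;
- otherwise, choose a uniform element of $O$ and return a uniform point of its type.

Among $k$ draws, let $M\sim\mathrm{Bin}(k,\theta)$ be the number of the first kind. Condition on $M$ and on the draws of the second kind. Let $d$ count the elements of $O$ that were never chosen.

Add the remaining $M$ draws one at a time. Let $h_t\le1$ be the conditional expectation of $R-\mathrm{OPT}_r$ after $t$ of them. If $d=0$, then $h_M\le0$. Otherwise Lemma 2(a) and Jensen's inequality give $h_{t+1}\le h_t-(h_t)_+^2/d$. Hence $1/h_{t+1}\ge1/h_t+1/d$ as long as the terms are positive. In all cases $h_M\le d/(M+1)$.

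Put $z=1-1/r$, so that $\mathbb E[d\mid M]=rz^{k-M}$. The expected gap is at most
$$r\,\mathbb E\frac{z^{k-M}}{M+1}=\frac{r}{(k+1)\theta}\sum_{j=1}^{k+1}\binom{k+1}{j}\theta^j\big(z(1-\theta)\big)^{k+1-j}\le\Big(1-\frac{1-\theta}{r}\Big)^{k+1}\le e^{1-k/r}.$$
Lemma 1 completes the proof. ∎

The pool for (b) is built in Appendix A. It offers two ways to learn each important direction. One is to average many noisy points. The other is to collect a *key*: $m$ points whose sum reveals the direction exactly, while any $m-1$ of them reveal almost nothing.

Roughly, a score that spends $sr$ draws on noisy points loses $e^{-(\alpha-s)}/s$. The minimum is at $s=1$, which explains the factor $e$.

### 3.2 Symmetric scores and the polynomial law

With $B\sim\mathrm{Bin}(k,1/r)$ and $q=1-p$, define
$$\gamma(k,r)=\sup_{0<p<1}\ \mathbb E\,\frac{pq}{q+pB}.\tag{2}$$
The limit $p\to1$ recovers the hard-mode value $(1-1/r)^k$.

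**Theorem 2 (symmetric scores).** Let $k,r\ge1$ and $\alpha=k/r$.

(a) $\Delta_{\rm sym}(k,r)\ge\gamma(k,r)-1/r\ge(1+\sqrt\alpha)^{-2}-1/r$. This remains true when $\mathrm{OPT}_r$ is replaced by the risk after $r$ greedy steps.

(b) If $h=\Delta_{\rm sym}(k,r)>0$, then $\alpha\le(h^{-1/2}-1)^2+\ln(1/h)$.

(c) $\Delta_{\rm sym}(r,r)\le0.3867$ for every $r$, and $\Delta_{\rm sym}(r,r)>0.3758$ for all large $r$.

(d) If $(1-1/r)^k\ge1/2$, then $\Delta_{\rm sym}(k,r)=(1-1/r)^k$.

Thus hard modes are exactly the worst pools up to about $k=r\ln2$, but they are no longer worst at $k=r$ when $r$ is large. We prove (a) here and the other parts in Appendix B.

*Proof of (a).* Take orthonormal vectors $u_1,\dots,u_r$ (modes) and $e_1,\dots,e_L$ (backgrounds). The **grid pool** consists of the $2rL$ vectors
$$\sqrt p\,u_j\pm\sqrt q\,e_\ell .$$
Let $P_U$ project onto $U=\operatorname{span}\{u_j\}$. Then $\Sigma=\frac prP_U+\frac qL(I-P_U)$. Up to scale, this is a population version of the spiked model of Bai and Zhi, with total noise mass $q$.

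*Scores.* Permutations of the modes and signed permutations of the backgrounds act transitively on the pool. Every symmetric score therefore selects a uniform $k$-subset. As $L\to\infty$, its backgrounds are distinct with probability tending to one, and the number $\nu_j$ of its points in mode $j$ converges in law to $B$.

Suppose the selected points are $\sqrt p\,a_t+\sqrt q\,b_t$, where $a_t\in U$ and the $b_t\perp U$ are orthonormal. With $A=[a_1\cdots a_k]$, their Gram matrix is $pA^\top A+qI$. So on $U$,
$$P_U(I-P_S)P_U=I-pA(pA^\top A+qI)^{-1}A^\top=\Big(I+\frac pqAA^\top\Big)^{-1}.\tag{3}$$
Here $AA^\top=\operatorname{diag}(\nu_j)$. Also, $k$ points capture at most $kq/L$ of the background mass. Hence
$$\mathbb ER(S_v)\longrightarrow q+\mathbb E\frac{pq}{q+pB}\qquad(L\to\infty).$$

*Greedy.* Let $L>rq/p$. Each greedy step adds one dimension, so it maximizes the increase in $\kappa(S)=\operatorname{tr}(P_UP_S)$.

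Consider $t\ge1$ points with distinct modes and a common background. After sign changes and relabeling, their span is generated by the differences of $u_1,\dots,u_t$ and by $\frac{\sqrt p}{t}\sum_{j\le t}u_j+\sqrt q\,e_1$. Therefore
$$\kappa=\kappa_t:=t-1+\frac{p}{p+tq}.$$
For $t<r$ there are three kinds of next point.

- A new mode on the same background gains $\kappa_{t+1}-\kappa_t\ge1-pq>p$.
- A new mode on a new background gains $p$.
- An old mode leaves $\kappa\le t<\kappa_{t+1}$.

By induction, greedy always takes the first kind. After $r$ steps $\kappa>r-1$, so its risk is at most $q+p/r$.

Subtracting and optimizing over $p$ proves the first inequality. For the second, Jensen's inequality bounds the expectation in (2) below by $pq/(q+p\alpha)$. This equals $(1+\sqrt\alpha)^{-2}$ at $p=1/(1+\sqrt\alpha)$. ∎

**Corollary 1 (budget needed for gap $\varepsilon$).** Let $r\to\infty$ and then $\varepsilon\to0$. The smallest ratio $k/r$ that guarantees gap at most $\varepsilon$ on every pool is
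$$\ln\frac1\varepsilon+1-o(1)\quad\text{(non-coordinated)},\qquad \frac1\varepsilon-\frac2{\sqrt\varepsilon}+O\Big(\log\frac1\varepsilon\Big)\quad\text{(symmetric)}.$$

*Proof.* The first expression inverts Theorem 1. By Theorem 2(a,b), the second ratio lies between $(\varepsilon^{-1/2}-1)^2$ and $(\varepsilon^{-1/2}-1)^2+\ln(1/\varepsilon)$. ∎

The same two bounds, solved for $1/\varepsilon$, give the expression $\alpha+2\sqrt\alpha+O(\log\alpha)$ quoted in the introduction.

### 3.3 Extensions: diffuse tails, class balance and coherence

The formula (2) was computed for orthogonal modes with equal masses and equal noise. The next theorem shows that, when the tail eigenvalues are small, no other geometry is appreciably worse.

**Theorem 3 (exact gap for diffuse tails).** On every pool, the infimum over symmetric scores satisfies
$$\inf_v\mathbb ER(S_v)-\mathrm{OPT}_r\ \le\ \gamma(k,r)+r\lambda_{r+1}+2\sqrt k\,(\lambda_1\lambda_{r+1})^{1/4}.$$
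Consequently, fix $k$ and $r$ and restrict $\Delta_{\rm sym}$ to pools with $\lambda_{r+1}\le\mu$. Its limit as $\mu\to0$ lies in $[\gamma(k,r)-1/r,\ \gamma(k,r)]$.

The inequality is proved in Appendix C. The consequence follows because the grid pool has $\lambda_{r+1}=q/L\to0$.

In the hard model, balancing on the mode labels removes the gap. For general spectra, Bai and Zhi point to the Gram coherence as the controlling quantity. The next result limits both remedies.

**Proposition 1 (balance and incoherence leave a gap).**

(a) Let $\alpha=k/r$ be an integer, and label each point of the grid pool by its mode. Select the top $\alpha$ points of each class under any symmetric score. For $p=1/(1+\sqrt\alpha)$ and $L\to\infty$, the gap to $r$ greedy steps is at least $(1+\sqrt\alpha)^{-2}-1/r$.

(b) Let $r\to\infty$ with $k/r\to\alpha>0$. There are pools of unit vectors with
$$\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|=O\big(r^{-1/4}\sqrt{\log r}\big)$$
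on which every symmetric score has $\mathbb ER(S_v)-\mathrm{OPT}_r\ge(1+\sqrt\alpha)^{-2}-o(1)$.

*Proof.* For (a), the selection is uniform within each class, independently across classes. So the proof of Theorem 2(a) applies with $\nu_j=\alpha$. Part (b) is proved in Appendix D. ∎

### 3.4 Scope of the results

**The objective.** Gaps are additive and concern the coverage risk, so they do not by themselves bound classification accuracy. The upper bounds use the fact that $\Sigma$ is the second moment of the pool.

**The scores.** Each lower bound applies to every score in its class. Each upper bound exhibits one good score, and says nothing about Shapley values in particular. The score in Theorem 1(a) is built from an optimal set. The same proof works for any reference set of size $r$, such as the output of greedy, with that set's risk in place of $\mathrm{OPT}_r$.

**The comparator.** Theorem 2(a) and Proposition 1(a) hold against greedy. Theorem 1(b) and Proposition 1(b) are proved only against the best $r$-subset.

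## 4 Related work

**Per-point valuation.** Wang et al. (2024) show that selection by Data Shapley can be no better than random. Bai and Zhi (2026) supply our coverage setting, the two classes of scores and the hard-mode law. The argument that symmetry forces a uniform subset, which we apply to new pools, is theirs.

**Correlation gaps.** For a monotone submodular utility, uniform draws from an optimal set already achieve the coupon-collector bound. This is closely related to the $1-1/e$ correlation gap (Calinescu et al., 2007; Agrawal et al., 2012). The utility $1-R$ is not submodular, and the guarantee for greedy depends on the conditioning of the optimal set (Altschuler et al., 2016). Theorem 1 shows that, for additive error, losing submodularity costs a factor $e$ in the worst case.

**Column sampling.** Length-squared sampling has expected additive error $r/k$ (Frieze et al., 2004; Deshpande et al., 2006), which is vacuous at $k=r$. Lemma 2(a) is a one-step form of that bound. The relative-error guarantees for leverage sampling of Drineas et al. (2008) and Cohen et al. (2017) use at least order $r\log r$ draws, so they do not apply at fixed $k/r$.

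The scalar recursion in Appendix B appears in the analysis of randomly pivoted Cholesky, an adaptive method (Chen et al., 2025; see Divan and Gilles, 2026, for later rates). A related recursion governs relaxed Kaczmarz iterations (Marshall and Mickelin, 2023). Lemma 2(b) obtains it from one fixed distribution.

**Lower-bound constructions.** Blocks of vectors $u+\delta e_\ell$ are the standard examples separating column subsets from the singular value decomposition (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012; Boutsidis et al., 2014). Our noisy points are of this kind. We add keys and shared backgrounds, which create a good small subset that scores cannot reliably select. The expression $1/(1+\sqrt n)$ also occurs as the optimal error of Monte Carlo integration (Mathé, 1995).

## 5 Limitations and conclusion

We have not found the exact worst-case gap over all pools at $k=r$. We conjecture that its limit is $1/e$ for non-coordinated scores, and $\lim_r\gamma(r,r)\approx0.3759$ for symmetric scores. Theorem 3 proves the second conjecture only for diffuse tails.

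The bounds nevertheless show how much room the hard-mode result leaves. At $k=r$, no geometry raises the constant $1/e$ by more than $5.2\%$. At large budgets, non-coordinated scores need about $r$ additional points in the worst case, while for symmetric scores the decay slows from exponential to polynomial.

## Appendix A: Proof of Theorem 1(b)

**The pool.** Put $q=1/(1+\eta)$ and $p=1-q$, so that $q/(pm)=\eta$. Take $n=\lfloor r/m\rfloor$ mutually orthogonal blocks.

Each block contains orthonormal vectors $u,e_1,\dots,e_L$. Orthogonal to these, it contains the unit vertices $f_1,\dots,f_m$ of a regular simplex, so $\sum_i f_i=0$ and $\langle f_i,f_{i'}\rangle=-1/(m-1)$ for $i\ne i'$. The types of the block are
$$\sqrt p\,u+\sqrt q\,e_\ell\quad(\text{noisy},\ \ell\le L),\qquad \zeta u+\sqrt{1-\zeta^2}\,f_i\quad(\text{key},\ i\le m),$$
where $\zeta>0$. Each type is repeated $D$ times.

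Below, $\epsilon$ denotes errors that vanish as $L,D\to\infty$ and $\zeta\to0$ with $k,r,m$ fixed. They are uniform over scores.

**Step 1: the optimum.** Write $u_j$ for the vector $u$ of block $j$. As $L\to\infty$, the keys form a vanishing fraction of the pool and the cross terms between $u$ and the $e_\ell$ have norm $O(L^{-1/2})$. So $\|\Sigma-\frac pn\sum_ju_ju_j^\top\|_{\rm op}\to0$. For $|S|\le\max(k,r)$ it follows that
$$R(S)=q+\frac pn\sum_j\|(I-P_S)u_j\|^2\pm\epsilon.$$
The key types of block $j$ sum to $m\zeta u_j$, and there are $nm\le r$ key types in all. Hence $\mathrm{OPT}_r\le q+\epsilon$.

**Step 2: incomplete keys.** In one block, suppose that $S$ misses key type $i_0$. Let $J$ index the noisy types that $S$ contains. The vector
$$w=u-\sqrt{p/q}\sum_{\ell\in J}e_\ell+\frac{\zeta(m-1)}{\sqrt{1-\zeta^2}}\,f_{i_0}$$
is orthogonal to every point of $S$, and $\langle w,u\rangle=1$. Therefore
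$$\|(I-P_S)u\|^2\ge\|w\|^{-2}\ge\frac q{q+p|J|}-\epsilon.$$
Let $\nu_j(S)$ count the noisy points of $S$ in block $j$, with multiplicity. For $|S|=k$ we obtain $R(S)-\mathrm{OPT}_r\ge F(S)-\epsilon$, where
$$F(S)=\frac1n\sum_j\mathbf 1[S\text{ misses a key type of block }j]\,\frac{pq}{q+p\nu_j(S)}.$$
The function $F$ is decreasing in $S$ and takes values in $[0,1]$.

**Step 3: from top-$k$ to independent inclusion.** Condition on the shared randomness of the score, and let $k'=k+k^{2/3}$. The laws are atomless, so there is a level for which the set $T$ of points scoring above it has $\mathbb E|T|=k'$. Points enter $T$ independently.

If $|T|\ge k$, then $S_v\subseteq T$. By Chebyshev's inequality, $\Pr(|T|<k)\le k'/k^{4/3}\le2k^{-1/3}$. Hence
$$\mathbb EF(S_v)\ge\mathbb EF(T)-2k^{-1/3}.$$

A type with expected count $x\le k'$ in $T$ is missed with probability $(1-x/D)^D\ge e^{-x}-\epsilon$. (Applied to $r$ hard modes, this step and convexity also recover the lower bound $e^{-\alpha}$ for Definition 1.)

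Let $mt_j$ and $ms_j$ be the expected numbers of key points and noisy points of block $j$ in $T$. The average of $t_j+s_j$ over the blocks is $\alpha'=k'/(mn)$.

Since $1-e^{-x}$ is log-concave, the key of block $j$ is complete with probability at most
$$(1-e^{-t_j})^m+\epsilon\le\frac1{1+me^{-t_j}}+\epsilon.$$
The count $\nu_j(T)$ is independent of this event. By Jensen's inequality,
$$\mathbb E\frac{pq}{q+p\nu_j(T)}\ge\frac q{m(s_j+\eta)}.$$
Multiplying these bounds gives
$$\mathbb EF(T)\ge\frac1n\sum_j\frac{q}{(m+e^{t_j})(s_j+\eta)}-\epsilon.\tag{4}$$

**Step 4: arbitrary allocations.** The score may spend unevenly across blocks, so we bound each term of (4) by an affine function. We claim that for all $s,t\ge0$,
$$\frac q{(m+e^t)(s+\eta)}\ge c(\alpha',m)\,(1+\alpha'-t-s).\tag{5}$$
We may assume the right side is positive. Put $y=1+\alpha'+\eta-t$, so that $0<y\le1+\alpha'+\eta$. By the AM–GM inequality, $(s+\eta)(1+\alpha'-t-s)\le y^2/4$. Since $y^2e^{-y}\le4e^{-2}$,
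$$(m+e^t)\frac{y^2}4\le\frac m4(1+\alpha'+\eta)^2+e^{\alpha'-1+\eta}=\frac q{c(\alpha',m)}.$$
This proves (5).

Averaging (5) over the blocks gives $\mathbb EF(T)\ge c(\alpha',m)-\epsilon$. Letting $\epsilon\to0$, we get
$$\Delta_{\rm nc}(k,r)\ge c(\alpha',m)-2k^{-1/3}.$$
As $r\to\infty$ we have $\alpha'\to\alpha$ and $k\to\infty$, and the theorem follows. ∎

## Appendix B: Proof of Theorem 2(b–d)

Draw points i.i.d. from $\omega_i=Q_{ii}/r$. This distribution is invariant because $Q$ is a function of $K$, so Lemma 1 applies.

Let $h_t$ be the expectation of $R-\tau$ after $t$ draws. The sequence is nonincreasing, it starts at $h_0=p:=1-\tau$, and the gap is at most $h_k$. We may assume $h_k>0$. The function $x\mapsto(x-\tau)_+^2/x$ is convex, so Lemma 2(b) gives
$$h_{t+1}\le h_t-\frac{h_t^2}{r(h_t+\tau)}.\tag{6}$$

The function $\Phi(x)=\tau/x-\ln x$ is convex, with $\Phi'(x)=-(x+\tau)/x^2$. So (6) implies $\Phi(h_{t+1})-\Phi(h_t)\ge1/r$. Summing over $t$,
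$$\alpha\le G(h_k,p),\qquad G(h,p)=\ln\frac ph+(1-p)\Big(\frac1h-\frac1p\Big).\tag{7}$$
The function $G$ is decreasing in $h$ and concave in $p$.

**Part (b).** We have $\ln(p/h)\le\ln(1/h)$ and
$$(1-p)\Big(\frac1h-\frac1p\Big)=\frac1h+1-\frac ph-\frac1p\le(h^{-1/2}-1)^2.$$
The resulting bound on $\alpha$ is continuous and decreasing in $h\in(0,1]$. It therefore passes to the supremum over pools.

**Part (c).** Let $p_*=0.8445$ and $h_*=p_*^2/(1+p_*)<0.3867$. Since $\partial_pG=1/p+1/p^2-1/h$, the maximum of $G(h_*,\cdot)$ is at $p_*$. Its value is
$$\ln\frac{1+p_*}{p_*}+\frac{1-p_*}{p_*^2}<0.7813+0.2181<1.$$
For $\alpha=1$, inequality (7) therefore forces $h_k<h_*$.

For the lower bound, $\mathrm{Bin}(r,1/r)$ converges to the Poisson law with mean one. Taking $p=7/8$ in (2) and keeping six terms,
$$\liminf_r\gamma(r,r)\ge\frac7{8e}\Big(1+\frac18+\frac1{30}+\frac1{132}+\frac1{696}+\frac1{4320}\Big)>0.3758.$$
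Now apply part (a).

**Part (d).** Since $h^2/(h+\tau)\ge h-\tau$, inequality (6) gives $h_{t+1}-\tau\le(1-1/r)(h_t-\tau)$. With $\beta=(1-1/r)^k\ge1/2$, this yields
$$h_k\le\tau+\beta(1-2\tau)\le\beta.$$
Hard modes with a growing number of copies attain $\beta$ in the limit. ∎

## Appendix C: Proof of Theorem 3

We use three standard facts about real symmetric matrices.

1. *Lieb's theorem*, in the form obtained by iterating Tropp (2012, Corollary 3.3). For fixed $A$ and independent bounded $Z_t$,
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_tZ_t\Big)\le\operatorname{tr}\exp\Big(A+\sum_t\log\mathbb Ee^{Z_t}\Big).$$
2. *The Golden–Thompson inequality:* $\operatorname{tr}e^{A+C}\le\operatorname{tr}(e^Ae^C)$.
3. *The operator Jensen inequality* (Choi, 1974), applied to $x^{1/k}$. If the matrices $F_i\succeq0$ sum to $I$ and $w_i>0$, then $\sum_i w_iF_i\preceq(\sum_i w_i^kF_i)^{1/k}$.

**Lemma 3 (posterior trace).** Let $(a_t,\sigma_t)$, $t\le k$, be i.i.d. copies of a finitely supported pair $(a,\sigma)$. Assume $a\in\mathbb R^\rho$, $\|a\|=1$, $\mathbb Eaa^\top=I/\rho$ and $\sigma>0$. For $B'\sim\mathrm{Bin}(k,1/\rho)$, put $\Psi(x,y)=\mathbb E\,(1/x+B'/y)^{-1}$. Then for every positive diagonal matrix $\Lambda$,
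$$\mathbb E\operatorname{tr}\Big(\Lambda^{-1}+\sum_t\sigma_t^{-2}a_ta_t^\top\Big)^{-1}\le\Psi\big(\operatorname{tr}\Lambda,\ \rho\,\mathbb E\sigma^2\big).$$

*Proof.* Fix $z>0$, and put $Z_t=-z\sigma_t^{-2}a_ta_t^\top$ and $w=1-(1-e^{-z/\sigma^2})/\rho$. Then $\mathbb Ee^{Z_t}=\rho\,\mathbb E[w\,aa^\top]$. Fact 3 and operator monotonicity of the logarithm give
$$k\log\mathbb Ee^{Z_t}\preceq\log\big(\rho\,\mathbb E[w^kaa^\top]\big).$$
Facts 1 and 2, with monotonicity of the trace exponential, now give
$$\mathbb E\operatorname{tr}\exp\Big(-z\Lambda^{-1}+\sum_tZ_t\Big)\le\rho\,\mathbb E\sum_ja(j)^2e^{-z/\Lambda_{jj}}w^k,$$
where $a(j)$ is the $j$-th coordinate of $a$.

Note that $w^k=\mathbb E_{B'}e^{-zB'/\sigma^2}$. Integrating over $z\in(0,\infty)$ bounds the expected trace in the lemma by $\rho\,\mathbb E\Psi(\Lambda_{JJ},\sigma^2)$, where $\Pr(J=j\mid a,\sigma)=a(j)^2$. By isotropy, $J$ is uniform. The function $\Psi$ is jointly concave and homogeneous of degree one, so Jensen's inequality finishes the proof. ∎

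**The sampling distribution.** Let $\rho\le r$ be the number of eigenvalues of $K$ strictly above $\lambda_{r+1}$. Let $p$ be their sum and $q=1-p$. Then $q\le\mathrm{OPT}_r+r\lambda_{r+1}$. If $\rho=0$, the theorem follows from $R\le1=q$, so assume $\rho\ge1$.

Let $V\in\mathbb R^{N\times\rho}$ hold the corresponding orthonormal eigenvectors, with rows $V_i^\top$. Write
$$X=\Theta V^\top+Y,\qquad\Theta=XV.$$
Then $\Lambda=\Theta^\top\Theta$ is diagonal with trace $p$. Also $\Theta^\top Y=0$, $YV=0$ and $\|Y\|_F^2=q$.

Draw $i$ with probability $\|V_i\|^2/\rho$, which is an invariant distribution. Put $a=V_i/\|V_i\|$ and $b=Y_{\cdot i}/\|V_i\|$. The vector $\Theta a+b$ is a multiple of $\varphi_i$, and
$$\mathbb Eaa^\top=I/\rho,\qquad\mathbb Ebb^\top\preceq YY^\top/\rho.$$

**An approximation in the selected span.** Fix $\delta>0$. For the $k$ draws, define
$$\sigma_t^2=\|b_t\|^2+\delta,\qquad M=\sum_t\sigma_t^{-2}a_ta_t^\top,\qquad H=(\Lambda^{-1}+M)^{-1},\qquad c_t=\sigma_t^{-2}Ha_t.$$
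The columns of $\hat\Theta=\sum_t(\Theta a_t+b_t)c_t^\top$ lie in the selected span. Hence
$$R(S)\le\|X-\hat\Theta V^\top\|_F^2=q+\|\hat\Theta-\Theta\|_F^2.$$
Since $I-MH=\Lambda^{-1}H$ and $\Theta^\top b_t=0$,
$$\|\hat\Theta-\Theta\|_F^2=\operatorname{tr}(H\Lambda^{-1}H)+\sum_{s,t}\langle b_s,b_t\rangle\langle c_s,c_t\rangle.$$
The terms with $s=t$ sum to at most $\operatorname{tr}(HMH)$. Therefore
$$R(S)\le q+\operatorname{tr}H+\sum_{s\ne t}\langle b_s,b_t\rangle\langle c_s,c_t\rangle.\tag{8}$$

**The main term.** Lemma 3 gives $\mathbb E\operatorname{tr}H\le\Psi(p,q+\rho\delta)$. We have $0\le\partial_y\Psi\le1$, and $B'$ stochastically dominates $\mathrm{Bin}(k,1/r)$. So
$$\mathbb E\operatorname{tr}H\le\gamma(k,r)+\rho\delta,$$
using continuity when $q=0$.

**The cross terms.** From $\sum_tc_tc_t^\top\preceq HMH/\delta\preceq\Lambda/\delta$ we get
$$\sum_{s,t}\langle c_s,c_t\rangle^2\le\operatorname{tr}\Lambda^2/\delta^2\le\lambda_1/\delta^2.$$
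For $s\ne t$, independence gives $\mathbb E\langle b_s,b_t\rangle^2=\|\mathbb Ebb^\top\|_F^2\le\lambda_{r+1}/\rho^2$. By Cauchy–Schwarz, the last sum in (8) has expectation at most $k\sqrt{\lambda_1\lambda_{r+1}}/(\rho\delta)$.

Taking the infimum over $\delta$ and applying Lemma 1 proves the theorem. ∎

## Appendix D: Proof of Proposition 1(b)

Let $s=\lceil\sqrt r\rceil$ and $n=r-s$. Let $\Gamma$ be a vector space over $\mathbb F_2$ of size $L\in[r^3,2r^3)$. Choose independent uniform characters $\chi_j,\chi_j'$ (for $j\le n$) and $\psi_i$ (for $i\le s$) of $\Gamma$. For $y,z\in\Gamma$, set
$$\varphi_{y,z}=\sqrt{p/n}\,\big(\chi_j(y)\chi_j'(z)\big)_{j\le n}\ \oplus\ \sqrt{q/s}\ e_z\otimes\big(\psi_i(y)\big)_{i\le s},$$
where the $e_z$ are orthonormal, $p=1/(1+\sqrt\alpha)$ and $q=1-p$.

**Coherence.** The inner product of two points depends only on $(y+y',z+z')$, so translations act transitively and preserve $K$. For distinct points, it is $p$ times an average of $n$ independent signs. When $z=z'$ there is an additional term, $q$ times an average of $s$ independent signs.

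Hoeffding's inequality and a union bound over the $L^2$ differences give coherence $O(\sqrt{\log r/s})$ with probability $1-o(1)$. The $r$ characters $\chi_j,\psi_i$ are distinct with probability $1-O(1/r)$. Fix a choice with both properties.

**The optimum.** By orthogonality of characters, for each fixed $z$ the average of $\varphi_{y,z}\varphi_{y,z}^\top$ over $y$ is
$$\frac pnI_n\oplus\frac qs\,(e_ze_z^\top\otimes I_s).$$
Hence $\Sigma=\frac pnI_n\oplus\frac q{sL}I$. Moreover, the points with $z=0$ span an $r$-dimensional space containing $\mathbb R^n$. A basis chosen among them shows that $\mathrm{OPT}_r\le q$.

**Scores.** A symmetric score selects a uniform $k$-subset. Its $z$-coordinates are distinct with probability $1-O(k^2/L)=1-o(1)$. On that event (3) applies with $U=\mathbb R^n$ and $\operatorname{tr}AA^\top=k$. Jensen's inequality over the eigenvalues of $AA^\top$ gives
$$R(S_v)\ge q-\frac{kq}{sL}+\frac{pq}{q+pk/n}=q+(1+\sqrt\alpha)^{-2}-o(1).\qquad∎$$

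## References

- S. Agrawal, Y. Ding, A. Saberi, Y. Ye (2012). Price of correlations in stochastic optimization. *Operations Research*.
- J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, M. Zadimoghaddam (2016). Greedy column subset selection: new bounds and distributed algorithms. *ICML*.
- Y. Bai, W. Zhi (2026). When does data value reduce to class balance? A coverage view of per-point data valuation. *TMLR*; arXiv:2610.34801.
- C. Boutsidis, P. Drineas, M. Magdon-Ismail (2014). Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Y. Chen, E. Epperly, J. Tropp, R. Webber (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*
- M.-D. Choi (1974). A Schwarz inequality for positive linear maps on C\*-algebras. *Illinois J. Math.*
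- M. Cohen, C. Musco, C. Musco (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*.
- A. Deshpande, S. Vempala (2006). Adaptive sampling and fast low-rank matrix approximation. *RANDOM*.
- R. Divan, M. A. Gilles (2026). Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.
- P. Drineas, M. Mahoney, S. Muthukrishnan (2008). Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*
- A. Frieze, R. Kannan, S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*.
- V. Guruswami, A. K. Sinop (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.
- N. Marshall, O. Mickelin (2023). An optimal scheduled learning rate for a randomized Kaczmarz algorithm. *SIAM J. Matrix Anal. Appl.*
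- P. Mathé (1995). The optimal error of Monte Carlo integration. *J. Complexity*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- J. T. Wang, T. Yang, J. Zou, Y. Kwon, R. Jia (2024). Rethinking Data Shapley for data selection tasks: misleads and merits. *ICML*.
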